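# Pure Distribution Privacy with an Optimal Number of Dummies

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tupling mechanism of Kawamoto and Murakami hides the distribution behind a value by releasing the value among $k$ independent dummies. For distributions bounded by $B$ times the uniform one, their theorem needs $k=\Omega(B^2\varepsilon^{-2}\ln(1/\delta))$ to give $(\varepsilon,\delta)$-distribution privacy. Later work on shuffling replaces $B^2$ by $B$, but independent dummies give no protection at $\delta=0$. We introduce the *balanced tupling mechanism*, whose dummies are correlated. It protects the whole bounded class, and at the same time achieves $\delta=0$ on any $m$ prescribed pairs from the class. We also prove a matching lower bound for every way of generating dummies. For bounded $\varepsilon$, $B\ge2$, and a large domain, the optimal number of dummies is $(1+o(1))\ln T/J(\varepsilon)$ as $T=\min\{m\varepsilon^2/B,\ \varepsilon/\delta\}\to\infty$. Here $J$ is explicit, and $J(\varepsilon)\sim\varepsilon^2/(4B)$ for small $\varepsilon$.

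**Keywords:** distribution privacy · tupling mechanism · attribute privacy · dependent rounding · lower bounds

## 1 Introduction

A local obfuscation mechanism randomizes a user's data before it reaches a service provider. Sometimes the secret is an attribute that can be inferred from the data. For example, a user of a location-based service may accept revealing a location, but not whether she is at home. Kawamoto and Murakami [1] formalized this requirement as *distribution privacy* (DistP): the output should be distributed almost identically whether the location is drawn from $\lambda_{\it home}$ or from $\lambda_{\it out}$.

Their *tupling mechanism* sends the (possibly perturbed) location together with $k$ independent dummies. Their main theorem [1, Theorem 3] bounds its DistP when the perturbed location has a distribution of at most $B$ times the uniform one. They left open how to improve this bound and how to design optimal mechanisms.

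Independent dummies are now well understood through the shuffle model [2–6], where $O(B\varepsilon^{-2}\ln(1/\delta))$ of them are known to suffice. However, no analysis can remove $\delta$. With positive probability all dummies coincide with the real location, and then they hide nothing.

We remove $\delta$ by correlating the dummies, so that *every* possible output is balanced between the distributions to be protected. The mechanism is given a list of pairs, such as $(\lambda_{\it home},\lambda_{\it out})$, but not the user's attribute. Pairs outside the list remain protected with a small $\delta$.

**Our contributions.**

- We introduce the balanced tupling mechanism. We prove that it provides $(\varepsilon,\delta)$-DistP on the whole bounded class and, simultaneously, $(\varepsilon_j,0)$-DistP on the $j$-th of $m$ prescribed pairs (Theorem 1). The second guarantee needs only $O(B\varepsilon^{-2}\ln(2+m\varepsilon^2/B))$ dummies when all $\varepsilon_j$ equal $\varepsilon=O(1)$.
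- We determine the optimal number of dummies over all mechanisms, as a function of the domain size, $B$, $m$, $\varepsilon$, and $\delta$. We give its order, and its leading constant when $T\to\infty$ (Theorem 2).
- For the whole class, we give the exact DistP of the original mechanism and of the best possible mechanism (Theorem 3). We also correct the treatment of heavy points in [1] (Section 3.2).

The proofs are collected in Appendix A.

## 2 Preliminaries

### 2.1 Notations

The sets $\mathcal X$ and $\mathcal Y$ are finite, $N=|\mathcal Y|$, and $\mathbb D\mathcal X$ is the set of distributions over $\mathcal X$. We write $z_+=\max\{z,0\}$ and $\langle\mu,f\rangle=\sum_y\mu[y]f(y)$. For a randomized algorithm $A:\mathcal X\to\mathbb D\mathcal Y$, the output distribution on an input drawn from $\lambda$ is $A^\#(\lambda)=\sum_x\lambda[x]A(x)$.

Throughout, $k$ is the number of dummies and $K=k+1$ is the tuple length. We fix an arbitrary constant $\bar\varepsilon\ge1$, which bounds the privacy levels in Theorems 1 and 2.

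### 2.2 Distribution Privacy (DistP)

**Definition 1 (Distribution privacy [1]).** A mechanism $Q$ provides *$(\varepsilon,\delta)$-DistP w.r.t.* $\Psi\subseteq\mathbb D\mathcal X\times\mathbb D\mathcal X$ if
$$Q^\#(\lambda)[R]\le e^\varepsilon Q^\#(\lambda')[R]+\delta$$
for every $(\lambda,\lambda')\in\Psi$ and every set $R$ of outputs. We call the case $\delta=0$ *pure*.

For one pair, the least valid $\delta$ is $\sum_o\big(Q^\#(\lambda)[o]-e^\varepsilon Q^\#(\lambda')[o]\big)_+$, where $o$ ranges over the outputs.

### 2.3 Tupling Mechanism and Its Known Bounds

On input $x$, the tupling mechanism draws $s$ from $A(x)$ and inserts it at a uniformly random position among $k$ independent samples from a distribution $\nu$.

Let $\Lambda_{\beta,\eta,A}$ consist of those $\lambda$ for which $A^\#(\lambda)[y]\le\beta$ holds for at least a $1-\eta$ fraction of the points $y$. For uniform $\nu$ and $0<\alpha<k/N$, Theorem 3 of [1] asserts $(\varepsilon_\alpha,\delta_\alpha)$-DistP w.r.t. $\Lambda_{\beta,\eta,A}^2$, where
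$$\varepsilon_\alpha=\ln\frac{k+(\alpha+\beta)N}{k-\alpha N},\qquad \delta_\alpha=2e^{-2\alpha^2/(k\beta^2)}+\eta. \tag{1}$$
Put $B=\beta N$. Since $\varepsilon_\alpha\ge2\alpha N/k$, this bound requires $k\ge2B^2\varepsilon^{-2}\ln(2/\delta)$.

Luo, Wang, and Yi [4, Theorem 3.1] show that $k\ge32B\varepsilon^{-2}\ln(2/\delta)$ suffices when $\varepsilon\le3$ and the distributions are uniform on sets of size $N/B$. Sharper numerical and asymptotic analyses of independent dummies are given in [5, 6].

On the other hand, the tuple $(y,\dots,y)$ has probability $A^\#(\lambda)[y]\,\nu[y]^k$. Hence, for $\nu$ of full support and every $k$, the pure DistP of the tupling mechanism is no better than that of $A$ alone.

## 3 Model for Obfuscation by Dummies

This section specifies the mechanisms that we compare and the distributions that they protect.

### 3.1 Dummy Mechanisms

**Definition 2 (Dummy mechanism).** A *$k$-dummy mechanism over $A$* is a composition $M\circ A$, where $M:\mathcal Y\to\mathbb D(\mathcal Y^{k+1})$ always outputs a tuple that contains its input.

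The algorithm $M$ may depend on $A$ and on the relation $\Psi$. As in [1], it is not told which distribution generated the input.

### 3.2 Protected Distributions

As stated, (1) can fail for $\eta>0$, because a few points may carry all the mass.

**Example 1 (Heavy points).** Let $A$ be the identity, $N=276$, $k=10$, $\beta=\eta=1/N$, and $\alpha=k/(2N)$. Then $\delta_\alpha<0.02$, and $\Lambda_{\beta,\eta,A}$ contains all point distributions. The event that the tuple omits $y'$ has probability $0$ on input $y'$. It has probability $(1-1/N)^{10}>0.96$ on any other input.

We therefore measure the exceptions by their mass.

**Definition 3 (Bounded class).** Fix $A$ and a distribution $\nu\in\mathbb D\mathcal Y$ of full support. For $B\ge1$ and $\eta\in[0,1]$, let
$$\Gamma_{B,\eta}=\Big\{\lambda\in\mathbb D\mathcal X:\ \sum_y\big(A^\#(\lambda)[y]-B\nu[y]\big)_+\le\eta\Big\}.$$

For uniform $\nu$ and $B=\beta N$, we have $\Gamma_{B,0}=\Lambda_{\beta,0,A}$. Moreover, $\Gamma_{B,\eta}$ contains every $\lambda$ for which the points of probability above $\beta$ have total probability at most $\eta$. This is the condition that the proof in [1] applies to the real output.

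## 4 Distribution Obfuscation by Balanced Dummies

We now construct the new mechanism. Its guarantee is expressed by the functions
$$I(\varepsilon)=2-(1+e^{-\varepsilon})\,e^{\varepsilon/(1+e^\varepsilon)},\qquad J(\varepsilon)=-\ln\Big(1-\frac{I(\varepsilon)}B\Big).$$
We have $0\le I<1$ and $I(1)\approx0.21$. As $\varepsilon\to0$, $I(\varepsilon)\sim\varepsilon^2/4$.

### 4.1 Balanced Sampling

Consider the empirical distribution of $\ell$ independent samples from $\nu$. Suppose that, by Chernoff bounds, it violates fewer than $r+1$ of some given linear constraints in expectation. The following lemma removes *all* violations by allowing a larger support. It preserves the mean and the bounds on exponential moments.

**Lemma 1 (Balanced sampling).** *Let $0\le r\le K-3$ be integers and $\ell=(\sqrt K-\sqrt{r+2})^2$. Let $\mathcal G$ be the set of $g:\mathcal Y\to\mathbb R$ with $\max g-\min g\le\bar\varepsilon$. Suppose that $L_1,\dots,L_m:\mathcal Y\to\mathbb R$ and $\theta_1,\dots,\theta_m\ge0$ satisfy*
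$$\langle\nu,L_j\rangle\le0,\qquad\theta_jL_j\in\mathcal G,\qquad\sum_{j=1}^m\langle\nu,e^{\theta_jL_j}\rangle^\ell<r+1.$$
*Then there is a random $W\in\mathbb D\mathcal Y$, taking countably many values, such that:*

1. *always $|\mathrm{supp}(W)|\le K$ and $\langle W,L_j\rangle\le0$ for all $j$;*
2. *$\mathbb E[W]=\nu$;*
3. *$\mathbb E\big[e^{\ell\langle W,g\rangle}\big]\le\langle\nu,e^g\rangle^\ell$ for every $g\in\mathcal G$.*

*It is generated by a random walk whose expected number of steps is polynomial in $N$, $K$, and $e^{\bar\varepsilon}$.*

### 4.2 Balanced Tupling Mechanism

Given pairs $(\lambda_j,\lambda'_j)$ and levels $\varepsilon_j$, let $W$ be given by Lemma 1 for
$$L_j(y)=\frac{A^\#(\lambda_j)[y]-e^{\varepsilon_j}A^\#(\lambda'_j)[y]}{\nu[y]},\qquad\theta_j=\frac{\varepsilon_j}{B(1+e^{\varepsilon_j})}. \tag{2}$$

**Algorithm 1 (Balanced tupling mechanism).** On input $x$:

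1. Draw $s$ from $A(x)$.
2. Draw a fresh copy $w$ of $W$ and accept it with probability $w[s]$. Repeat until a copy is accepted.
3. Output the support of the accepted $w$ in a fixed order, repeating the last entry to reach length $K$.

An accepted $w$ has $w[s]>0$, so this is a $k$-dummy mechanism over $A$.

### 4.3 Privacy of the Balanced Tupling Mechanism

**Theorem 1 (DistP of the balanced tupling mechanism).** *Let $A$ be arbitrary, $\nu$ have full support, and $B\ge1$. Let $0\le r\le k-2$ be integers, and put*
$$\ell=\big(\sqrt{k+1}-\sqrt{r+2}\big)^2.$$
*Let $m\ge0$, and suppose that $(\lambda_j,\lambda'_j)\in\Gamma_{B,0}^2$ and $\varepsilon_j\in[0,\bar\varepsilon]$, for $1\le j\le m$, satisfy*
$$\sum_{j=1}^m e^{-\ell J(\varepsilon_j)}<r+1. \tag{3}$$
*Then the balanced tupling mechanism with $k$ dummies is well defined and has both of the following properties.*

*(a) For every $j$, it provides $(\varepsilon_j,0)$-DistP w.r.t. $\{(\lambda_j,\lambda'_j)\}$.*

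*(b) For all $\varepsilon\in(0,\bar\varepsilon]$ and $\eta\in[0,1]$, it provides $(\varepsilon,\delta)$-DistP w.r.t. $\Gamma_{B,\eta}^2$, where*
$$\delta=\frac{B(1+e^\varepsilon)}{e\,\ell\,\varepsilon}\Big(1-\frac{(1-\eta)I(\varepsilon)}{B}\Big)^{\ell}+\eta.$$

Part (b) takes the place of (1), while part (a) has no counterpart for independent dummies. If $r=o(k)$, then $\ell=(1-o(1))k$, so adding (a) leaves the exponent in (b) asymptotically unchanged. A pair with $\varepsilon_j=0$ contributes $1$ to (3) and becomes perfectly indistinguishable. At a fixed positive level, exponentially many pairs can be protected.

**Example 2 (Comparison with (1)).** Let $\nu$ be uniform, $B=10$, $k=783$, and $r=7$. Then $\ell=625$ and $e^{-\ell J(1)}<1.74\cdot10^{-6}$. Whatever the domain size, a single mechanism provides:

- $(0,0)$-DistP on any six prescribed pairs;
- $(1,0)$-DistP on any million further prescribed pairs;
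- $(1,\,4\cdot10^{-8})$-DistP on all of $\Gamma_{10,0}^2$.

For the same $k$ and $\varepsilon=1$, (1) gives $\delta\approx0.074$.

### 4.4 Service Quality Loss and Cost

The quality loss of [1] is the distance from $x$ to the nearest entry of the tuple. Since the tuple contains $s$, its expected and worst-case losses are at most those of $A$.

Algorithm 1 uses $1/\nu[s]$ copies of $W$ on average, which is $N$ for uniform $\nu$. The copies do not depend on the input and can be prepared in advance. Each step of the walk solves one semidefinite program of order at most $NK$ and performs linear algebra of size polynomial in $N$, $K$, and $m$. We treat these operations as exact and do not analyze finite precision.

## 5 Optimal Number of Dummies

We next compare with all dummy mechanisms. In this section $\nu$ is uniform, as in [1].

### 5.1 Protection of Prescribed Pairs

**Definition 4 (Optimal tuple length).** Let $K^*=K^*(N,B,m,\varepsilon,\delta)$ be the least $K$ with the following property. For every $\mathcal X$, every $A:\mathcal X\to\mathbb D\mathcal Y$, and every $\Psi\subseteq\Gamma_{B,0}^2$ with $|\Psi|\le m$, some $(K-1)$-dummy mechanism over $A$ provides $(\varepsilon,\delta)$-DistP w.r.t. $\Psi$.

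We read a quotient with denominator zero as $+\infty$.

**Theorem 2 (Optimal number of dummies).** *There are $c,C,\delta_0>0$, depending only on $\bar\varepsilon$, for which the following holds. Let $2\le B\le N$, $m\ge1$, $\varepsilon\in[0,\bar\varepsilon]$, and $\delta\in[0,\delta_0]$. Put*
$$T=\min\Big\{\frac{m\varepsilon^2}{B},\ \frac\varepsilon\delta\Big\},\qquad K_0=\min\Big\{N,\ m,\ \frac{B\ln(2+T)}{(\varepsilon+\delta)^2}\Big\}.$$

*(a) We have $cK_0\le K^*\le CK_0$.*

*(b) Along any sequence of such parameters with $T\to\infty$ and $NJ(\varepsilon)/\ln T\to\infty$,*
$$K^*=(1+o(1))\,\frac{\ln T}{J(\varepsilon)}.$$

The upper bounds are attained by the balanced tupling mechanism, apart from the bound $N$, which is attained by releasing all of $\mathcal Y$. If also $\varepsilon\to0$, part (b) says that pure DistP needs
$$(4+o(1))\,\frac B{\varepsilon^2}\,\ln\frac{m\varepsilon^2}B$$
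dummies. It also shows that allowing any $\delta\le B/(m\varepsilon)$ saves only a vanishing fraction of them.

### 5.2 Protection of the Whole Class

When all pairs in the class must be protected equally, the optimum can be found exactly. Identify $\mathcal Y$ with $\{1,\dots,N\}$. Put $F(0)=0$ and, for $j\ge1$,
$$F(j)=\min\{1,\eta+jB/N\},\qquad\mu^*[j]=F(j)-F(j-1),\qquad v^*_j=\mu^*[j]-e^\varepsilon\mu^*[N+1-j].$$
Let $\delta_{\rm iid}$ and $\delta_{\rm opt}$ be the values of
$$\frac NK\,\mathbb E\Big(\sum_{i=1}^Kv^*_{Y_i}\Big)_+$$
when $Y_1,\dots,Y_K$ are drawn uniformly from $\mathcal Y$ with and without replacement, respectively. The *distinct tupling mechanism* is the tupling mechanism with its dummies drawn uniformly without replacement from $\mathcal Y\setminus\{s\}$.

**Theorem 3 (Exact DistP on the whole class).** *Let $1\le K\le N$, $B\ge1$, $\eta\in[0,1]$, and $\varepsilon\ge0$. The following statements concern DistP w.r.t. $\Gamma_{B,\eta}^2$.*

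*(a) For every $A$, the tupling mechanism provides $(\varepsilon,\delta_{\rm iid})$-DistP, and the distinct tupling mechanism provides $(\varepsilon,\delta_{\rm opt})$-DistP.*

*(b) If $A$ is the identity, then $\delta_{\rm iid}$ is the least valid $\delta$ for the tupling mechanism, and no $k$-dummy mechanism achieves $\delta<\delta_{\rm opt}$.*

## 6 Related Work

**Independent dummies and shuffling.** The tupling mechanism is a shuffle in which all messages but one have the same distribution. The expression of $\delta$ as the expected positive part of a sum is due to Balle et al. [2]. Feldman et al. [3] and Wang et al. [5] reduce shuffles to binomial counts, Luo et al. [4] analyze balls thrown into bins, and Takagi and Liew [6] obtain sharp asymptotics.

We therefore do not claim as new the linear dependence on $B$ for independent dummies. Likewise, when $\eta=0$, $B\ge2$, and $N/B$ is an integer, $\delta_{\rm iid}$ is a binomial expression of the kind found in [5]. What is new here is the pure guarantee, its compatibility with protection of the whole class, and optimality among all dummy mechanisms.

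**Hiding attributes.** The coupling mechanism [7] and profile-based mechanisms [8] use knowledge of the user's own distribution, so our lower bounds do not apply to them. Latent-variable private information retrieval [9] is close to the case $\varepsilon=\delta=0$ of our model, with average subset size as the cost. Designing a channel by splitting a prior into posteriors, as Algorithm 1 does, is standard in work on perfect privacy [10]. For $\varepsilon=\delta=0$, the bound $K^*=O(m)$ already follows from such a splitting and Carathéodory's theorem.

**Discrepancy and dependent rounding.** Replacing $\ln m$ by $\ln(m\varepsilon^2/B)$ is an improvement of the type discovered by Spencer [11], and (3) resembles the condition of Lovett and Meka [12]. Our walk follows Bansal's sub-isotropic rounding [13], which rests on a covariance construction of Bansal and Garg [14]. The idea of keeping a potential from increasing appears in [15, 16].

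Bansal's theorem loses a factor of at least $20$ in the exponent of Bernstein's inequality. Lemma 1 loses a factor $K/\ell$, which tends to $1$ when $r=o(K)$, and this gives the constant in Theorem 2(b). For unbiased sampling that preserves given statistics, see the cube method [17] and the recent work of Wang and Li [18]. We make no novelty claim for the second-moment consequences of Lemma 1 under equality constraints.

## 7 Conclusion

We have shown that correlated dummies provide pure distribution privacy on prescribed pairs while retaining the protection of the whole bounded class. The number of dummies is optimal in order, and asymptotically optimal in its constant.

This optimality is a worst-case statement, and a particular relation may need fewer dummies. A faster sampler and an evaluation on location data remain for future work.

## A Proofs of Technical Results

### A.1 Balanced Sampling

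We first prove a form of the covariance construction of Bansal and Garg [14]. Here PSD means positive semidefinite, and $\mathrm{diag}(U)$ is the diagonal part of $U$.

**Lemma 2.** *Let $V\ne\{0\}$ be a subspace of $\mathbb R^d$ and $b=\dim V/d$. There is a PSD matrix $U$ with trace $1$ and range contained in $V$ such that $bU\preceq\mathrm{diag}(U)$.*

*Proof.* Apply the minimax theorem to the bilinear form
$$\mathrm{tr}\big(X(bU-\mathrm{diag}\,U)\big)=\mathrm{tr}\big(U(bX-\mathrm{diag}\,X)\big),$$
where $X$ and $U$ are PSD with trace $1$, and $U$ has range in $V$. It then suffices to find, for each PSD matrix $X$, a unit vector $v\in V$ with $b\,v^\top Xv\le v^\top\mathrm{diag}(X)v$.

By perturbation and compactness, we may assume that $\Delta=\mathrm{diag}(X)$ is invertible. If there is no such $v$, the Courant–Fischer theorem shows that the PSD matrix $\Delta^{-1/2}X\Delta^{-1/2}$ has at least $\dim V$ eigenvalues larger than $1/b$. Its trace then exceeds $d$, although its diagonal entries all equal $1$. ∎

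**Proof of Lemma 1.** Put
$$t=\sqrt{(r+2)/K},\qquad\chi=1-t,\qquad\zeta=\frac1{2K},\qquad h_0=\frac{\zeta}{4(NK)^3e^{\bar\varepsilon}}.$$
Then $0<\chi<1$, $\ell=\chi^2K$, and $tK\ge1$.

*States.* Let $i$ range over $\mathcal Y\times\{1,\dots,K\}$, and let $y_i$ be its first component. For a vector $\xi=(\xi_i)$, put $w_\xi[y]=(\chi K)^{-1}\sum_{i:y_i=y}\xi_i$. The walk moves in the polytope
$$\mathcal P=\Big\{\xi\in[0,1]^{NK}:\ \sum_i\xi_i=\chi K,\ \ \langle w_\xi,L_j\rangle\le0\text{ for all }j\Big\}.$$
It starts at $\xi^0_i=\chi\nu[y_i]$, so that $w_{\xi^0}=\nu$ and $\xi^0\in\mathcal P$. It stops when at most $K$ coordinates are nonzero, and returns $W=w_\xi$.

*Potentials.* For $g\in\mathcal G$, let $\bar g=g-\ln\langle\nu,e^g\rangle$ and $c_i=e^{\bar g(y_i)}-1$. Note that $|\bar g|\le\bar\varepsilon$. Define
$$H_g(\xi)=\langle\nu,e^g\rangle^\ell\prod_i(1+c_i\xi_i)^\chi.$$
We have $e^{\xi_i\bar g(y_i)}\le1+c_i\xi_i\le e^{c_i\xi_i}$ and $\sum_ic_i\xi_i^0=0$. Therefore
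$$H_g(\xi)\ge e^{\ell\langle w_\xi,g\rangle}\quad(\xi\in\mathcal P),\qquad H_g(\xi^0)\le\langle\nu,e^g\rangle^\ell. \tag{4}$$

Let $\Phi=\sum_jH_{\theta_jL_j}$. By hypothesis $\Phi(\xi^0)<r+1$, and we show below that no step increases $\Phi$. A *tight* constraint, meaning one with $\langle w_\xi,L_j\rangle=0$, contributes at least $1$ to $\Phi$ by (4). Inductively, at most $r$ constraints are tight at any time.

*One step.* Suppose that the walk has not stopped, and let $d$ be the number of coordinates in $(0,1)$. Only these coordinates will move, and vectors and derivatives below are restricted to them. At most $\chi K$ coordinates equal $1$, so $d\ge tK+1$.

Let $V\subseteq\mathbb R^d$ be the orthogonal complement of the all-ones vector, $\nabla\Phi(\xi)$, and the normals of the tight constraints. Its codimension is at most $r+2=t^2K$. Hence
$$\frac{\dim V}d\ge1-\frac{t^2K}{tK+1}=\chi+\frac t{tK+1}\ge\chi+\zeta.$$
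In particular $\chi+\zeta\le1$. Take $U$ from Lemma 2, so that $(\chi+\zeta)U\preceq\mathrm{diag}(U)$.

Following a device of [19], choose an orthogonal matrix $O$ for which $O^\top U^{1/2}\nabla^2\Phi(\xi)U^{1/2}O$ is diagonal. Let $\sigma\in\{\pm1\}^d$ be uniform on a list of at most $4d$ vectors with $\mathbb E\sigma=0$ and identity covariance. For example, take the first $d$ columns of a Sylvester–Hadamard matrix of order in $[d,2d)$, and list the rows and their negatives.

Put $v=U^{1/2}O\sigma$. Then $\mathbb Ev=0$ and $\mathbb Evv^\top=U$. Moreover, *every* value of $\sigma$ gives
$$v\in V,\qquad v_i^2\le dU_{ii},\qquad v^\top\nabla^2\Phi(\xi)v=\mathrm{tr}\big(U\nabla^2\Phi(\xi)\big). \tag{5}$$

Let $h$ be the largest number in $(0,h_0]$ such that $\xi+hv\in\mathcal P$ for all values of $\sigma$. It exists because these directions preserve all active constraints of $\mathcal P$. The walk draws $\sigma$ and moves to $\xi+hv$. We fix one choice of $U$ and $O$ at each state, so there are countably many finite paths.

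*Change of the potentials.* Fix $g\in\mathcal G$, and put
$$u_i=\frac{c_i}{1+c_i\xi_i},\qquad S_g=\sum_iu_i^2U_{ii},\qquad z_i=hu_iv_i.$$
Since $|u_i|\le e^{\bar\varepsilon}$ and $\mathrm{tr}\,U=1$, we have $\sqrt{S_g}\le e^{\bar\varepsilon}$. By (5) and the Cauchy–Schwarz inequality, $\|z\|_1\le hd\sqrt{S_g}\le1/2$.

Now $H_g(\xi+hv)/H_g(\xi)=\prod_i(1+z_i)^\chi$. Each nonconstant coefficient of this power series has absolute value at most $\chi$. The terms of degree at least three therefore contribute at most
$$2\chi\|z\|_1^3\le2\chi h^3d^3S_g^{3/2}\le\tfrac12\chi\zeta h^2S_g.$$
With all functions on the right evaluated at $\xi$, we obtain
$$H_g(\xi+hv)\le H_g+h\,v^\top\nabla H_g+\frac{h^2}2\Big(v^\top\nabla^2H_g\,v+\chi\zeta S_gH_g\Big). \tag{6}$$
Also, $(\chi+\zeta)u^\top Uu\le S_g$ and $\chi+\zeta\le1$ imply
$$\mathrm{tr}(U\nabla^2H_g)=\chi H_g\,\big(\chi\,u^\top Uu-S_g\big)\le-\chi\zeta S_gH_g. \tag{7}$$

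Taking expectations in (6) and using (7) gives $\mathbb EH_g(\xi+hv)\le H_g(\xi)$.

Next, sum (6) over $g=\theta_jL_j$, $1\le j\le m$. The linear term vanishes since $v\perp\nabla\Phi$. The quadratic term is nonpositive by (5) and (7). Thus $\Phi(\xi+hv)\le\Phi(\xi)$ for every $\sigma$, which completes the induction.

*Termination.* Active inequalities of $\mathcal P$ remain active, and at most $NK+r\le2NK$ of them ever become active. A step with $h<h_0$ activates a new one with probability at least $1/(4NK)$. The expected number of such steps is thus at most $8(NK)^2$.

Every step raises $\|\xi\|_2^2$ by $h^2$ in conditional expectation, and $\|\xi\|_2^2\le K$. So the expected number of steps with $h=h_0$ is at most $K/h_0^2$. In particular, the walk stops almost surely.

Property 1 holds by construction. The walk is a bounded martingale, which gives property 2. Each $H_g$ is a bounded supermartingale along the walk, so optional stopping and (4) give property 3. ∎

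### A.2 Privacy of the Balanced Tupling Mechanism

**Lemma 3.** *Let $\varepsilon\ge0$, $q=1/(1+e^\varepsilon)$, and $\theta=\varepsilon q/B$. Write $I=I(\varepsilon)$ and $J=J(\varepsilon)$.*

*(a) We have $0\le I<1$. If $f,f':\mathcal Y\to[0,B]$ both have mean $1-\eta$ under $\nu$, then $g=\theta(f-e^\varepsilon f')$ satisfies $\max g-\min g\le\varepsilon$ and $\langle\nu,e^g\rangle\le1-(1-\eta)I/B$.*

*(b) Let $B\ge2$ and $\omega=(2-I)/(B-I)$. Then $J(\varepsilon)/\varepsilon^2$ is nonincreasing, and*
$$\frac1B\le\omega\le\frac2B,\qquad\varepsilon^2q(1-q)\omega\le2J,\qquad\frac{e^{-\varepsilon}\varepsilon^2}{8B}\le J\le\min\Big\{\frac{\varepsilon^2}{4B},\ \ln2\Big\}.$$

*Proof.* We have $2-I=e^{\varepsilon q}+e^{-\varepsilon(1-q)}>1$ and $I(0)=0$. Differentiation gives $dI/d\varepsilon=\varepsilon q(1-q)(2-I)\ge0$. Hence $0\le I<1$.

The values of $g$ lie in $[-\varepsilon(1-q),\varepsilon q]$. Using $(e^{\theta f}-1)(e^{-\theta e^\varepsilon f'}-1)\le0$ and then convexity, we get
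$$e^g-1\le(e^{\theta f}-1)+(e^{-\theta e^\varepsilon f'}-1)\le\frac fB(e^{\varepsilon q}-1)+\frac{f'}B(e^{-\varepsilon(1-q)}-1).$$
Averaging over $\nu$ proves (a).

For (b), $\omega$ is nonincreasing in $I$ and lies in $[1/B,2/B]$, and $dJ/d\varepsilon=\varepsilon q(1-q)\omega$. Since $q(1-q)\omega$ is nonincreasing in $\varepsilon$, integration gives $2J\ge\varepsilon\,dJ/d\varepsilon$. This proves the middle inequality and the monotonicity of $J/\varepsilon^2$. The last bounds follow from $e^{-\varepsilon}/4\le q(1-q)\le1/4$ and $I/B\le1/2$. ∎

**Proof of Theorem 1.** For the functions in (2), we have $\langle\nu,L_j\rangle=1-e^{\varepsilon_j}\le0$. Lemma 3(a) gives $\theta_jL_j\in\mathcal G$ and $\langle\nu,e^{\theta_jL_j}\rangle\le e^{-J(\varepsilon_j)}$. By (3), Lemma 1 applies.

Given $s$, the accepted copy equals $w$ with probability $\Pr[W=w]\,w[s]/\nu[s]$. If $s$ has distribution $\mu$, this probability becomes
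$$\Pr[W=w]\,\langle w,\mu/\nu\rangle.$$
The output is a function of the accepted copy. Hence, for $\mu=A^\#(\lambda)$ and $\mu'=A^\#(\lambda')$, the least valid $\delta$ at level $\varepsilon$ is at most
$$\mathbb E\,\big\langle W,(\mu-e^\varepsilon\mu')/\nu\big\rangle_+. \tag{8}$$
For the $j$-th prescribed pair at level $\varepsilon_j$, this is zero by property 1. This proves (a).

Now let $\lambda,\lambda'\in\Gamma_{B,\eta}$. Both $\min\{\mu/\nu,B\}$ and $\min\{\mu'/\nu,B\}$ have mean at least $1-\eta$ under $\nu$. Scale them down to functions $f$ and $f'$ of mean exactly $1-\eta$. By property 2, (8) is at most
$$\mathbb E\langle W,\mu/\nu-f\rangle+\mathbb E\langle W,f-e^\varepsilon f'\rangle_+=\eta+\mathbb E\langle W,f-e^\varepsilon f'\rangle_+.$$
Take $\theta$ as in Lemma 3. The inequality $z_+\le e^{\ell\theta z}/(e\ell\theta)$, property 3, and Lemma 3(a) bound the last expectation by
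$$\frac1{e\ell\theta}\Big(1-\frac{(1-\eta)I(\varepsilon)}B\Big)^\ell.$$
This proves (b). ∎

### A.3 Lower Bound for Arbitrary Dummy Mechanisms

We use the following form of the relative approximation theorem [20, 21].

**Fact.** *There is an absolute constant $C_0$ with the following property. Let $P$ be a finitely supported distribution, $\mathcal H$ a family of sets of VC dimension at most $d\ge1$, and $0<p\le1/2$. For every integer $n\ge C_0dp^{-1}\ln(1/p)$, there is a sequence of $n$ points in $\mathrm{supp}(P)$ such that every $H\in\mathcal H$ with $P(H)\ge p$ contains at least $pn/2$ of its terms.*

We also use that closed halfspaces in $\mathbb R^d$ have VC dimension $d+1$. Put $\kappa=2\bar\varepsilon+2$.

**Lemma 4.** *There is $C_1\ge2$, depending only on $\kappa$, with the following property. Let $A$ be the identity, $\nu$ be uniform, $B\ge2$, $K\ge1$, $\varepsilon\ge0$, $\gamma>0$, and $\varepsilon'=\varepsilon+\gamma\le\kappa$. Put*
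$$z=KJ(\varepsilon'),\qquad p=C_1^{-1}e^{-z-C_1\sqrt z}.$$
*Suppose that integers $D$ and $m$ satisfy*
$$C_1\max\{K\varepsilon'/\gamma,\ B/\gamma^2\}\le D\le N,\qquad m\ge C_1Dp^{-1}\ln(1/p). \tag{9}$$
*Then there is $\Psi\subseteq\Gamma_{B,0}^2$ with $|\Psi|\le m$ such that every $(K-1)$-dummy mechanism providing $(\varepsilon,\delta)$-DistP w.r.t. $\Psi$ has $\delta\ge\gamma p/C_1$.*

*Proof.* We show that a random pair is unbalanced on any fixed sparse posterior with probability at least $p$. We then use the Fact to treat all sparse posteriors at once.

Put $c_0=1/(4(3+e^\kappa))$ and $\tau=32\gamma/(c_0\sqrt{C_1})$. In this proof, $q,\theta,\omega,I,J$ are the quantities of Lemma 3 evaluated at $\varepsilon'$.

*A random pair.* Partition $\mathcal Y$ into $D$ blocks whose sizes differ by at most one. Each block has $\nu$-mass at most $2/D$. Under a law $P$, label the blocks independently by $+$, $-$, $0$ with probabilities $1/B$, $1/B$, $1-2/B$. Let $a$ equal $B$ on the $+$ blocks and zero elsewhere. Define $a'$ in the same way from the $-$ blocks. Write $\bar a=\langle\nu,a\rangle$ and $\bar a'=\langle\nu,a'\rangle$.

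Normalize $a$ by setting
$$f=a/\bar a\quad\text{if }\bar a\ge1,\qquad f=a+\frac{1-\bar a}{B-\bar a}(B-a)\quad\text{if }\bar a<1.$$
Obtain $f'$ from $a'$ in the same way. Both functions take values in $[0,B]$ and have mean $1$, so $f\nu,f'\nu\in\Gamma_{B,0}$. Since $B\ge2$,
$$f\ge\frac a{1+(\bar a-1)_+},\qquad f'\le a'+2(1-\bar a')_+. \tag{10}$$

We claim that every $w\in\mathbb D\mathcal Y$ with $|\mathrm{supp}(w)|\le K$ satisfies
$$P\Big[(1+\tau)\langle w,f\rangle\ge e^{\varepsilon'}\big(\langle w,f'\rangle-2\tau\big)\Big]\ge p. \tag{11}$$

*Change of measure.* Choose a set $S$ of exactly $K$ blocks covering $\mathrm{supp}(w)$, which is possible because $D\ge K$. Put $L=a-e^{\varepsilon'}a'$, and let $L_b$ be its value on block $b$. Define $\tilde P$ by
$$\ln\frac{d\tilde P}{dP}=z+\theta\sum_{b\in S}L_b.$$
Under $\tilde P$ the labels are independent, and their laws outside $S$ are unchanged. On $S$, the labels $+$, $-$, $0$ have probabilities $\omega(1-q)$, $\omega q$, $1-\omega$. We estimate three events under $\tilde P$.

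(i) Condition on the set of blocks labeled $0$. The remaining $L_b$, $b\in S$, are independent, with mean zero and kurtosis $e^{\varepsilon'}+e^{-\varepsilon'}-1\le e^\kappa$. Hence $X=\langle w,L\rangle$ has mean zero and $\mathbb EX^4\le(3+e^\kappa)(\mathbb EX^2)^2$. Unless $X$ is identically zero, Hölder's inequality gives
$$\frac{(\mathbb EX^2)^{3/2}}{(\mathbb EX^4)^{1/2}}\le\mathbb E|X|=2\,\mathbb EX_+\le2\sqrt{\mathbb EX^2\cdot\Pr[X>0]}.$$
In either case $X\ge0$ has conditional probability at least $c_0$. Thus $\tilde P[\langle w,L\rangle\ge0]\ge c_0$.

(ii) On a block of $S$, the mean of $a$ is $B\omega(1-q)\le2(1-q)\le1+\varepsilon'$. The mean of $a'$ is $Be^{-\varepsilon'(1-q)}/(B-I)\ge1-\varepsilon'$. On other blocks both means are $1$. On every block both variances are at most $2B$, so $\bar a$ and $\bar a'$ have variance at most $4B/D$. By (9),
$$\mathbb E\big[(\bar a-1)_++(1-\bar a')_+\big]\le\frac{4K\varepsilon'}D+4\sqrt{\frac BD}\le\frac{8\gamma}{\sqrt{C_1}}.$$
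By Markov's inequality, $(\bar a-1)_++(1-\bar a')_+\le\tau$ with probability at least $1-c_0/4$.

(iii) The sum $\theta\sum_{b\in S}L_b$ has mean zero and variance $K\varepsilon'^2q(1-q)\omega\le2z$, by Lemma 3(b). By Chebyshev's inequality, it is at most $\sqrt{8z/c_0}$ with probability at least $1-c_0/4$.

The intersection of the three events has $\tilde P$-probability at least $c_0/2$. Its $P$-probability is therefore at least $(c_0/2)e^{-z-\sqrt{8z/c_0}}$, which is at least $p$ for large $C_1$. On this intersection, (10) implies the inequality in (11). This proves the claim.

*Size of the violation.* Write $Z=\langle w,f\rangle$ and $Z'=\langle w,f'\rangle$. For large $C_1$, the event in (11) implies
$$(Z-e^\varepsilon Z')_++(1-e^\varepsilon Z')_+\ge\frac\gamma{4\kappa}. \tag{12}$$
Indeed, if $e^\varepsilon Z'\le1/2$, the second term suffices. Otherwise $Z'>e^{-\kappa}/2$, and
$$Z\ge e^\varepsilon Z'\cdot e^\gamma\,\frac{1-4e^\kappa\tau}{1+\tau}\ge e^\varepsilon Z'e^{\gamma/2}.$$
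The last inequality holds because $\gamma\le\kappa$ and $\tau/\gamma\to0$ as $C_1\to\infty$. The first term of (12) is then at least $\gamma/4$.

*Choice of the relation.* The pair $(f,f')$ is a point of $\mathbb R^{2D}$, and each event in (11) is a closed halfspace. Let $n=\lfloor m/2\rfloor$. For large $C_1$, (9) and the Fact give pairs $(f_j,f'_j)$, $1\le j\le n$, with the following property: for *every* $w$ supported on at most $K$ points, (12) holds for at least $pn/2$ indices $j$. Let $\Psi$ consist of the pairs $(f_j\nu,f'_j\nu)$ and $(\nu,f'_j\nu)$.

Let $M$ be a $(K-1)$-dummy mechanism. For each possible output $o$, put
$$\pi_o=M^\#(\nu)[o],\qquad w_o[y]=\nu[y]M(y)[o]/\pi_o.$$
Then $w_o$ is supported on the entries of $o$, and $M^\#(f\nu)[o]=\pi_o\langle w_o,f\rangle$. Summing the privacy conditions of the $2n$ listed pairs gives
$$2n\delta\ge\sum_o\pi_o\sum_{j=1}^n\Big(\langle w_o,f_j-e^\varepsilon f'_j\rangle_++\langle w_o,1-e^\varepsilon f'_j\rangle_+\Big)\ge\frac{pn}2\cdot\frac\gamma{4\kappa}.$$
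Taking $C_1\ge16\kappa$ completes the proof. ∎

### A.4 Optimal Number of Dummies

**Proof of Theorem 2.** All implicit constants depend only on $\bar\varepsilon$, and we take $\delta_0\le1$. By Lemma 3(b), $J=J(\varepsilon)=\Theta(\varepsilon^2/B)$.

*Upper bounds.* Releasing all of $\mathcal Y$ gives $K^*\le N$. Theorem 1(a) with $r=m$ and all $\varepsilon_j=0$ gives $K^*\le m+3$.

Given $\ell>0$ and an integer $r\ge0$, take the tuple length $\lceil(\sqrt\ell+\sqrt{r+2})^2\rceil$. Rounding up only improves the hypothesis and the conclusion of Theorem 1. For $\varepsilon>0$, we use two choices.

- Take $r=\lfloor B/\varepsilon^2\rfloor$ and $\ell J=\ln(2+m\varepsilon^2/B)$. Then $me^{-\ell J}<B/\varepsilon^2<r+1$, so Theorem 1(a) gives $(\varepsilon,0)$-DistP w.r.t. $\Psi$.
- If $\delta>0$, prescribe no pairs, and take $r=0$ and $\ell J=\max\{e^{\bar\varepsilon},\ln(2+\varepsilon/\delta)\}$. Since $BJ\le\varepsilon^2/4$, the bound of Theorem 1(b) is at most $\frac{(1+e^\varepsilon)\varepsilon}{4e\,\ell J}e^{-\ell J}\le\delta$.

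In both choices $r+2=O(1/J)$. The better of them gives $K^*=O(\ln(2+T)/J)$, and $K^*\le(1+o(1))\ln T/J$ as $T\to\infty$. This proves the upper bound in (b), and the one in (a) when $\delta\le\varepsilon$. The case $\varepsilon=\delta=0$ is covered by $K^*\le\min\{N,m+3\}$.

If $\delta>\varepsilon$, apply the second choice with privacy parameters $(\delta/2,\delta/2)$. Its length is $O(B/\delta^2)$. It provides $(0,\delta)$-DistP, because probabilities $p_0,p_1$ with $p_0\le e^{\delta/2}p_1+\delta/2$ satisfy $p_0-p_1\le(1-e^{-\delta/2})+\delta/2\le\delta$.

*Lower bound in (a).* Suppose that $K=K^*\le cK_0$, where $c$ is small. We apply Lemma 4 with $B'=\min\{B,2K\}$ in place of $B$, which is allowed since $\Gamma_{B',0}\subseteq\Gamma_{B,0}$. Choose
$$\gamma=\varepsilon+\sqrt{B'/K},\qquad D=\lceil2C_1K\rceil.$$
Then $\varepsilon'\le\min\{2\gamma,\kappa\}$ and $B'/\gamma^2\le K$. So the first condition of (9) holds if $c\le1/(3C_1)$.

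By Lemma 3(b), $z\le2K\varepsilon^2/B'+1/2$. Since $C_1\sqrt z\le z+C_1^2/4$, there is a constant $c_1>0$ with
$$p\ge c_1e^{-4K\varepsilon^2/B'}.$$
The second condition of (9) holds whenever
$$K/(mp^2)\le1/(3C_1^2). \tag{13}$$

First let $B'=2K$. Then $p\ge c_1e^{-2\bar\varepsilon^2}$ and $\gamma\ge1$. As $K/m\le c$, (13) holds for small $c$. Lemma 4 gives $\delta\ge c_1e^{-2\bar\varepsilon^2}/C_1$, a contradiction once $\delta_0$ is chosen below this constant.

Now let $B'=B$. Then $K\varepsilon^2/B\le c\ln(2+T)$, so $p\ge c_1(2+T)^{-1/4}$ if $c\le1/16$. Also, $T\le m\varepsilon^2/B$ implies $K/m\le c\min\{1,\ln(2+T)/T\}$. Thus $K/(mp^2)=O(c)$ uniformly in $T$, and (13) holds for small $c$.

Lemma 4 gives $\delta\ge\gamma p/C_1>0$. Since $\varepsilon\ge T\delta$,
$$\gamma\ge\sqrt{\frac BK}\ge\frac{\varepsilon+\delta}{\sqrt{c\ln(2+T)}}\ge\frac{(1+T)\,\delta}{\sqrt{c\ln(2+T)}}.$$
Consequently,
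$$\sqrt c\ge\frac{c_1}{C_1}\cdot\frac{1+T}{(2+T)^{1/4}\sqrt{\ln(2+T)}}.$$
The right side has a positive infimum over $T\ge0$, so this fails for small $c$.

*Lower bound in (b).* Fix $\rho\in(0,1/4)$. Suppose that $K=K^*\le(1-4\rho)\ln T/J$ along a subsequence. Apply Lemma 4 with
$$\gamma=\rho\varepsilon,\qquad D=\Big\lceil\frac{2C_1\ln T}{\rho J}\Big\rceil.$$
We have $K\varepsilon'/\gamma\le2K/\rho$, $B/\gamma^2\le1/(4\rho^2J)$, and $D=o(N)$. Hence the first condition of (9) eventually holds.

Since $J(\varepsilon)/\varepsilon^2$ is nonincreasing,
$$z\le(1+\rho)^2KJ\le(1-2\rho)\ln T.$$
Thus eventually $p\ge T^{-(1-\rho)}$. Because $m\ge TB/\varepsilon^2$, we get
$$Dp^{-1}\ln(1/p)=O\big(\rho^{-1}B\varepsilon^{-2}T^{1-\rho}\ln^2T\big)=o(m),$$
so the second condition of (9) eventually holds as well.

For large $T$, Lemma 4 now gives $\delta\ge\rho\varepsilon T^{-(1-\rho)}/C_1>\varepsilon/T\ge\delta$, a contradiction. Letting $\rho\to0$ completes the proof. ∎

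### A.5 Exact DistP on the Whole Class

**Proof of Theorem 3.** Let $P$ be uniform on all $K$-tuples for the tupling mechanism, and on the tuples with distinct entries for the distinct tupling mechanism. If $s$ has distribution $\mu$, the output $\bar y$ has probability $P[\bar y]\,\frac NK\sum_i\mu[y_i]$. For distributions $\mu$ and $\mu'$ of $s$, the least valid $\delta$ is therefore
$$\varphi(v)=\frac NK\,\mathbb E_P\Big(\sum_iv_{Y_i}\Big)_+,\qquad v=\mu-e^\varepsilon\mu'.$$
The function $\varphi$ is convex and invariant under permutations of the coordinates.

Suppose that $\mu$ and $\mu'$ arise from $\Gamma_{B,\eta}$. Every set $S$ of $j$ points has $\mu[S]\le F(j)$ and $\mu'[S]\ge1-F(N-j)$. Hence
$$\sum_{y\in S}v_y\le F(j)-e^\varepsilon\big(1-F(N-j)\big)=\sum_{i\le j}v^*_i,$$
with equality for $j=N$. The vector $v^*$ is nonincreasing, so it majorizes $v$. A vector majorized by $v^*$ is a convex combination of permutations of $v^*$ [22]. Thus $\varphi(v)\le\varphi(v^*)$, which proves (a).

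Let $A$ be the identity. Every permutation of $\mu^*$ lies in $\Gamma_{B,\eta}$, so every permutation of $v^*$ comes from a pair in the class. In particular, $\delta_{\rm iid}$ is attained.

Finally, let $M$ be any $k$-dummy mechanism that provides $(\varepsilon,\delta)$-DistP on the class. For each output $o$, choose a set $S_o$ of exactly $K$ points containing its entries. Put $b_o=\sum_yM(y)[o]$, so that $\sum_ob_o=N$. For a uniformly random permutation $\pi$ of $\mathcal Y$,
$$\delta\ge\sum_o\mathbb E\Big(\sum_{y\in S_o}M(y)[o]\,v^*_{\pi(y)}\Big)_+\ge\sum_o\frac{b_o}K\,\mathbb E\Big(\sum_{y\in\pi(S_o)}v^*_y\Big)_+=\delta_{\rm opt}.$$
The second step is Jensen's inequality conditional on the set $\pi(S_o)$. This proves (b). ∎
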